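# Indefiniteness of the quasi-separation operator at optimal coherent quantum LQG controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vladimirov and Petersen showed that the gain matrices of an optimal coherent quantum LQG controller satisfy two decoupled linear equations. The operators in these equations are positive definite, under rank conditions, if a certain matrix $\Delta$ has spectral radius less than one. We ask whether optimality enforces this inequality, and show that it does not. For any positive $\varphi_1,\dots,\varphi_\nu$, we construct a physically realizable $\nu$-mode plant whose optimal full-order controller is unique up to symplectic equivalence and gives $\Delta$ the eigenvalues $\pm i\varphi_j$. The gain operator can therefore be singular or indefinite at the global optimum. The optimum can also be an unstable fixed point of the associated Newton-like scheme with simultaneous updates, for every step size. The cause is a shortage of vacuum inputs: $\nu$ additional fields make the spectral radius at most one at every local minimum where $\Delta$ is defined, and $\nu-1$ fields do not. For suitable plants, time-invariant controllers of any order with fewer than $\nu$ additional fields are worse, by an arbitrarily large factor, than a full-order periodic controller with none. Throughout, controllers have no direct feedthrough from the plant output.

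## 1. Introduction

A coherent controller is a quantum system connected to a quantum plant through fields, with no measurement in the loop. In the linear case, it is physically realizable (PR) if it is an open quantum harmonic oscillator, which amounts to quadratic equations for its matrices [2]. The coherent quantum LQG (CQLQG) problem [3] asks for a stabilizing PR controller with the least steady-state quadratic cost.

Vladimirov and Petersen [1] derived optimality conditions for controllers which have the order $n=2\nu$ of the plant and only the vacuum inputs needed to carry their output. They found a *quasi-separation* property: once the closed-loop Gramians are fixed, the two gain matrices satisfy separate linear equations with self-adjoint operators $\mathfrak M_1,\mathfrak M_2$. Their Newton-like scheme inverts these operators. Its justification is [1, Lemma 4], which gives positive definiteness when the spectral radius $\mathbf r(\Delta)$ of a matrix $\Delta$ is less than one.

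Does the optimal controller satisfy this hypothesis, or at least its conclusion? One might expect so. The conclusion says that each optimal gain minimizes its own quadratic subproblem, as it does in classical LQG control.

To our knowledge, the question has not been studied. The finite-horizon theory [4] also takes positive definiteness as a hypothesis, and the later algorithms [5, 6] use gradient descent and homotopy. Additional vacuum inputs are allowed in [2, 3], whereas [7] regards them as harmful and seeks to use few of them. Several controller architectures are compared numerically in [8].

We obtain the following answer.

- Any list of nonzero imaginary pairs is the spectrum of $\Delta$ at the unique global optimum of some PR plant (Theorem 4). For these plants the Newton-like scheme can be undefined or unstable at the optimum (Theorem 5).
- At a critical point, $\mathbf r(\Delta)>1$ means that the controller would benefit from another vacuum input (Theorem 1). With $\nu$ additional fields this cannot happen at a local minimum, and the number $\nu$ is sharp (Theorem 2).
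- The loss caused by the missing fields can be arbitrarily large, even if the controller order is unrestricted. In our examples it is avoided by periodic modulation (Theorem 3).

Several ideas are borrowed. The examples make the controller imitate a homodyne detector, which leads to the optimization over measurements studied by Wiseman and Doherty [9]. That heterodyne detection needs either an extra vacuum or a rotating phase is standard [10]. Testing a steady optimum by fast oscillations comes from periodic control [11]. The rank argument in Theorem 2 follows low-rank semidefinite programming [12, 13].

Sections 2 and 3 recall the problem and the quasi-separation operator. Sections 4 and 5 treat additional fields and modulation for general plants. Section 6 introduces the examples, Section 7 bounds their cost, and Section 8 finds their optimal controllers. Section 9 deals with the Newton-like scheme. The Appendix proves the sharpness of Theorem 2.

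## 2. Coherent quantum LQG control problem

Let $\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. An antisymmetric matrix is *canonical* if it equals $I\otimes\mathbf J$ up to a permutation of coordinates. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the $\mathcal H_2$ norm. The plant is

$$
dx=Ax\,dt+B_1dw+B_2d\eta,\qquad dy=Cx\,dt+D\,dw. \tag{1}
$$

Its state has dimension $n=2\nu$ and commutation matrix $J_0=I\otimes\mathbf J$. The inputs $w,\eta$ have canonical commutation matrices $J_1,J_2$. All noises are in the vacuum state, with the real part of the Ito matrix equal to $I$. The plant is PR if (see [4])

$$
AJ_0+J_0A^T+B_1J_1B_1^T+B_2J_2B_2^T=0,\qquad CJ_0+DJ_1B_1^T=0. \tag{2}
$$

A *controller with $k$ additional fields* is

$$
d\xi=a\xi\,dt+b_1d\omega+b_2dy+b_3d\tilde\omega,\qquad d\eta=c\xi\,dt+d\omega, \tag{3}
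$$

where $\omega,\tilde\omega$ are independent noises with commutation matrices $J_2$ and $J_3=I_k\otimes\mathbf J$. Its order is $n$ unless stated otherwise. The class in [1] is $k=0$.

Put $b=[b_1\ b_2\ b_3]$ and $J=\operatorname{diag}(J_2,DJ_1D^T,J_3)$. The controller is PR, with a nonsingular antisymmetric commutation matrix $\Theta$, if

$$
\mathcal G:=a\Theta+\Theta a^T+bJb^T=0,\qquad b_1=\Theta c^TJ_2. \tag{4}
$$

All controllers below are PR. A change of coordinates $\xi\mapsto\sigma\xi$ takes $\Theta$ to $\sigma\Theta\sigma^T$, so we can arrange that $\Theta=J_0$. The remaining freedom is *symplectic equivalence*, $\sigma J_0\sigma^T=J_0$. For $\Theta=J_0$, the solutions of (4) have the Hamiltonian parameterization

$$
a=J_0R+\tfrac12bJb^TJ_0,\qquad c=J_2b_1^TJ_0,\qquad R=R^T. \tag{5}
$$

With the controlled output $\mathcal Z=C_0x+D_0c\xi$, the closed-loop matrices are

$$
\mathcal A=\begin{bmatrix}A&B_2c\\b_2C&a\end{bmatrix},\quad
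\mathcal B=\begin{bmatrix}B_1&B_2&0\\b_2D&b_1&b_3\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}C_0&D_0c\end{bmatrix}. \tag{6}
$$

The CQLQG problem is to minimize

$$
E=\operatorname{Tr}(\mathcal CP\mathcal C^T)=\operatorname{Tr}(\mathcal B^TQ\mathcal B) \tag{7}
$$

over controllers for which $\mathcal A$ is Hurwitz. Here $P,Q$ are the controllability and observability Gramians of (6). The cost is also the stationary variance of $\mathcal Z$ when the noises are replaced by classical standard Wiener processes. Our filtering arguments refer to this classical system.

## 3. The quasi-separation operator

Let $H=QP$, and let the subscript $22$ indicate the controller block. Then $\partial_aE=2H_{22}$ [1, Lemma 3]. For $\Theta=J_0$, the objects introduced in [1, Sections 8 and 9] are

$$
\Phi=\tfrac12(H_{22}J_0+J_0H_{22}^T), \tag{8}
$$

$$
\begin{aligned}
\mathfrak M_1(\beta_1)&=\Phi\beta_1J_2+Q_{22}\beta_1+J_0P_{22}J_0\,\beta_1J_2D_0^TD_0J_2,\\
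\mathfrak M_2(\beta_2)&=\Phi\beta_2DJ_1D^T+Q_{22}\beta_2DD^T,
\end{aligned} \tag{9}
$$

and $\mathfrak M=\mathfrak M_1\oplus\mathfrak M_2$. For $j=1,2$, the total derivative $dE/db_j$ in the parameterization (5) is $2\mathfrak M_j(b_j)$ plus a term which involves the controller only through $P$ and $Q$.

If $Q_{22}\succ0$, define

$$
\Delta=Q_{22}^{-1}\Phi,\qquad \operatorname{spec}\Delta=\{\pm i\varphi_1,\dots,\pm i\varphi_\nu\},\quad\varphi_j\ge0. \tag{10}
$$

A *critical point* is a stabilizing controller at which $E$ is stationary in $(R,b)$.

**Lemma 1.** *A stabilizing controller is a critical point if and only if, for some antisymmetric $\Phi$, the function*

$$
\mathcal L=E-\langle\Phi,\mathcal G\rangle,\qquad\text{with } b_1=\Theta c^TJ_2, \tag{11}
$$

*is stationary in $(a,b_2,b_3,c,\Theta)$. In this case $\Phi=-H_{22}\Theta^{-1}$, which agrees with (8) for $\Theta=J_0$. The spectrum of $\Delta$ does not depend on the coordinates.*

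*Proof.* The map $\partial_a\mathcal G$ is onto the antisymmetric matrices, so (4) defines a manifold. Changes of coordinates preserve $E$ and sweep out this manifold from its slice $\Theta=J_0$. The first assertion is therefore the Lagrange multiplier rule. The equation $\partial_a\mathcal L=0$ reads $2H_{22}+2\Phi\Theta=0$. Finally, $Q_{22}$ and $\Phi$ both transform as $X\mapsto\sigma^{-T}X\sigma^{-1}$. ∎

For a matrix $\beta\in\mathbb R^{n\times m}$ which multiplies a noise with canonical commutation matrix $J'$, put

$$
\mathfrak q(\beta)=\langle\beta,Q_{22}\beta+\Phi\beta J'\rangle=\langle\beta,Q_{22}\beta\rangle-\langle\Phi,\beta J'\beta^T\rangle. \tag{12}
$$

The eigenvalues of $\beta\mapsto\Delta\beta J'$ are the products of those of $\Delta$ and $J'$. Hence, relative to $\langle\beta,Q_{22}\beta\rangle$, the form $\mathfrak q$ has the eigenvalues $1\pm\varphi_j$, each repeated $m$ times. In particular, $\mathfrak q\ge0$ if and only if $\mathbf r(\Delta)\le1$.

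For $\beta=[\beta_1\ \beta_2]$, define $c_\beta$ by $\beta_1=\Theta c_\beta^TJ_2$. Then (9) gives

$$
\langle\beta,\mathfrak M(\beta)\rangle=\mathfrak q(\beta_1)+\|D_0c_\beta P_{22}^{1/2}\|^2+\mathfrak q(\beta_2D). \tag{13}
$$

At a critical point, the right-hand side can be evaluated in any coordinates.

## 4. Additional vacuum fields

**Theorem 1.** *Consider a critical point with $Q_{22}\succ0$.*

*(a) If $\mathbf r(\Delta)\le1$, then no controller with the same $(a,b_2,c)$ has a smaller cost, whatever its commutation matrix and number of additional fields.*

*(b) If $\mathbf r(\Delta)>1$, then the cost is lowered by a suitable, arbitrarily weak, coupling to one more vacuum field.*

*Proof.* (a) Fixing $(a,b_2,c)$ fixes $\mathcal A$, $\mathcal C$ and $Q$. With $\Phi$ also fixed, $\mathcal L$ is an affine function of $\Theta$ plus $\mathfrak q(b_1)+\mathfrak q(b_3)$. Stationarity in $b_3$ gives $\mathfrak q(b_3)=0$. By stationarity in $\Theta$, any other such controller, indicated by primes, satisfies

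$$
E'-E=\mathcal L'-\mathcal L=\mathfrak q(b_1'-b_1)+\mathfrak q(b_3')\ge0.
$$

(b) Keep $R$ and append two columns $h\beta$ to $b$ in (5). This adds $h^2\beta\mathbf J\beta^TJ_0/2$ to $a$ and $h^2\operatorname{diag}(0,\beta\beta^T)$ to $\mathcal B\mathcal B^T$. Since $\partial_aE=2H_{22}$, the new cost is

$$
E+h^2\mathfrak q(\beta)+O(h^4). \tag{14}
$$

It remains to choose $\beta$ with $\mathfrak q(\beta)<0$. ∎

If the new field is thermal, with $\tau$ times the vacuum intensity, then the term $\langle\beta,Q_{22}\beta\rangle$ in (14) is multiplied by $\tau$. Thus $\mathbf r(\Delta)$ is the noise level below which weak contact with a reservoir is beneficial to leading order.

**Theorem 2.** *At a local minimum of the problem with $k$ additional fields, suppose that $Q_{22}\succ0$. Then either $\mathbf r(\Delta)\le1$, or at least $k$ of the numbers $\varphi_j$ equal one. In particular, if $k\ge\nu$, then $\mathbf r(\Delta)\le1$ and $\mathfrak M\succeq0$.*

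*For every $\nu$, there is a PR plant whose problem with $k=\nu-1$ has a local minimum with $Q_{22}\succ0$ and $\mathbf r(\Delta)>1$.*

*Proof.* Combine each pair of columns $[\beta'\ \beta'']$ of $b_3$ into $\beta'+i\beta''$, obtaining $Z\in\mathbb C^{n\times k}$. The stationarity condition $Q_{22}b_3+\Phi b_3J_3=0$ becomes $\Delta Z=iZ$. If $Z$ has rank $k$, then at least $k$ of the $\varphi_j$ equal one.

Suppose that the rank is smaller. In the parameterization (5), the cost depends on $b_3$ only through

$$
ZZ^*=b_3b_3^T-ib_3J_3b_3^T.
$$

Right multiplication of $Z$ by a unitary matrix therefore gives another local minimum with the same $\Delta$. Choose it so that the last column of $Z$ vanishes. The last field is then unused, and Theorem 1(b) forces $\mathbf r(\Delta)\le1$.

For $k\ge\nu$, both alternatives give $\mathbf r(\Delta)\le1$, and $\mathfrak M\succeq0$ follows from (13). The last assertion is proved in the Appendix. ∎

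## 5. Periodic modulation

A time-varying controller is PR if (5) holds at every instant [4, Section 4]. Its cost is the long-run average variance of $\mathcal Z$. Let $k=0$, keep $R$ constant, and replace $b$ in (5) by

$$
b+\sqrt2\,\beta\cos\Omega t,\qquad\beta=[\beta_1\ \beta_2].
$$

The time averages of $\mathcal A$, $\mathcal B\mathcal B^T$ and $\mathcal C^T\mathcal C$ differ from the unmodulated matrices only in their controller blocks. The respective differences are

$$
\tfrac12\beta J\beta^TJ_0,\qquad\beta_1\beta_1^T+\beta_2DD^T\beta_2^T,\qquad c_\beta^TD_0^TD_0c_\beta.
$$

When the average of $\mathcal A$ is Hurwitz, let $\bar E(\beta)$ be the cost computed from the three averages.

**Lemma 2.** *If the average of $\mathcal A$ is Hurwitz, then the modulated controller is stabilizing for large $\Omega$, and its cost tends to $\bar E(\beta)$ as $\Omega\to\infty$. Moreover:*

*(a) If $(R,b)$ is stabilizing, then $\bar E(h\beta)=E+h^2\langle\beta,\mathfrak M(\beta)\rangle+O(h^4)$.*

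*(b) If $DD^T=I$, $DJ_1D^T=I\otimes\mathbf J$ and $\beta_1=0$, then $\bar E(\beta)$ is the cost of the time-invariant controller (5) with the additional gain $b_3=\beta_2$.*

*Proof.* We use the averaging theorem [14, Section 10.4]. If a linear differential equation has continuous periodic coefficients, evaluated at $\Omega t$, and its mean dynamics matrix is Hurwitz, then it is exponentially stable for large $\Omega$. Its periodic solution tends uniformly to the equilibrium of the averaged equation. Applying this to the state and covariance equations gives the first assertion.

The derivatives of the cost with respect to $\mathcal A$, $\mathcal B\mathcal B^T$ and $\mathcal C^T\mathcal C$ are $2H$, $Q$ and $P$. Pairing them with the three differences gives (13), which proves (a). Part (b) follows by comparing the averages with (5) and (6). ∎

Consequently, a stabilizing controller at which $\mathfrak M$ has a negative eigenvalue is outperformed by a periodic controller with the same order and the same inputs.

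## 6. A weakly actuated plant

Take $\varepsilon,\ell>0$ and $\mu_1,\dots,\mu_\nu\in(0,1)$, and put

$$
\kappa=\sqrt{\ell+\ell^2},\qquad W=\operatorname{diag}(1,\mu_1,\dots,1,\mu_\nu),\qquad\Pi_0=\operatorname{diag}(1,0,\dots,1,0).
$$

Let $J_2=\mathbf J\otimes I_n$. Split $\eta=(\eta^1,\eta^2)$ and $\omega=(\omega^1,\omega^2)$ into halves of dimension $n$, and let $c_1,c_2$ be the corresponding block rows of $c$. Consider

$$
dx=-\tfrac12x\,dt-dw'+\kappa\,dv+\varepsilon J_0\,d\eta^1,\qquad dy=x\,dt+dw', \tag{15}
$$

$$
\mathcal Z=\begin{bmatrix}W^{1/2}e\\ \varepsilon^{-1}c_2\xi\end{bmatrix},\qquad e=x-\varepsilon c_1\xi. \tag{16}
$$

Here $w=(w',v,v')$ has $J_1=\operatorname{diag}(J_0,J_2)$, and the noise $v'$ conjugate to $v$ does not enter. Thus

$$
B_1=[-I\ \ \kappa I\ \ 0],\qquad B_2=[\varepsilon J_0\ \ 0],\qquad D=[I\ \ 0\ \ 0].
$$

The plant is stable and satisfies (2). Also, $DD^T=I$, $DJ_1D^T=J_0$, and $D_0$ is nonsingular. The plant consists of $\nu$ cavities subject to random forces and weak control forces.

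A controller of order $n$ with nonsingular $c_1$ has unique coordinates in which $\varepsilon c_1=I$. In these coordinates write $c_2=\varepsilon N$ and $\Theta=\varepsilon\Xi$. Then $b_1=[-\varepsilon^2\Xi N^T\ \ \Xi]$ and

$$
\mathcal G=\varepsilon(a\Xi+\Xi a^T)+\varepsilon^2\Xi(N-N^T)\Xi^T+b_2J_0b_2^T+b_3J_3b_3^T. \tag{17}
$$

The closed-loop system becomes

$$
\begin{aligned}
dx&=(-\tfrac12x+J_0\xi)dt-dw'+\kappa\,dv+\varepsilon J_0d\omega^1,\\
d\xi&=a\xi\,dt+b_2dy+b_3d\tilde\omega-\varepsilon^2\Xi N^Td\omega^1+\Xi\,d\omega^2,\\
\mathcal Z&=(W^{1/2}(x-\xi),\ N\xi).
\end{aligned} \tag{18}
$$

The *normalized problem* is to minimize the cost of (18) over stabilizing $u=(a,b_2,b_3,N,\Xi)$, with $\Xi$ antisymmetric and $\mathcal G=0$. Its data are smooth through $\varepsilon=0$. A feasible point represents a controller if $\varepsilon>0$ and $\Xi$ is nonsingular.

At $\varepsilon=0$, we call $u$ an *observer* if $N=\Xi=0$ and $a=J_0-\frac12I-b_2$. For an observer,

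$$
de=-(\tfrac12I+b_2)e\,dt+\kappa\,dv-(I+b_2)dw'-b_3d\tilde\omega. \tag{19}
$$

It is stabilizing exactly when (19) is stable. In that case $E=\operatorname{Tr}(WP_e)$, where $P_e$ is the covariance of $e$, and $Q_{22}\succ0$ is the observability Gramian of (19) with output $W^{1/2}e$. If (11) is stationary at an observer, then differentiation in $b_2$ within the family of observers gives

$$
Q_{22}(I+b_2-P_e)+\Phi b_2J_0=0. \tag{20}
$$

Below, "block diagonal" refers to $\nu$ blocks of size $2\times2$, indicated by a superscript $(j)$.

**Lemma 3.** *Let $\varepsilon\downarrow0$ along a sequence, and let $(u,\Phi)$ make (11) stationary in the normalized problem. Suppose that $u$ converges to a stabilizing observer with diagonal $b_2$, and that $\Phi$ converges to a nonsingular block diagonal matrix. Then $\Xi$ is eventually nonsingular.*

*Proof.* By (7), (17) and (18), stationarity in $\Xi$ reads

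$$
Q_{22}\Xi+\Xi Q_{22}=\varepsilon(a^T\Phi+\Phi a)+O(\varepsilon^2).
$$

The limits of $a$ and $Q_{22}$ are block diagonal, and $X^T\mathbf J+\mathbf JX=(\operatorname{Tr}X)\mathbf J$ for $2\times2$ matrices. Hence $\Xi/\varepsilon$ converges to the matrix with blocks

$$
\frac{\operatorname{Tr}a^{(j)}}{\operatorname{Tr}Q_{22}^{(j)}}\,\Phi^{(j)}.
$$

These are nonsingular, since stability of (19) gives $\operatorname{Tr}a^{(j)}<0$. ∎

For $k=0$, a special role is played by the observer $u_*$ with

$$
b_2=b_*:=\ell\Pi_0,\qquad a=a_*:=J_0-\tfrac12I-b_*. \tag{21}
$$

It reads one quadrature of each output field. The pair $(a_*,b_*)$ is controllable because $(J_0,\Pi_0)$ is.

## 7. A lower bound for controllers of any order

For $k<\nu$, let $\Sigma_k$ be the sum of the $\nu-k$ smallest numbers $\mu_j$, and put

$$
E_k=(1+\ell)\operatorname{Tr}W+\ell^2\Sigma_k.
$$

**Lemma 4.** *If $t\in\mathbb C$ and $X\in\mathbb C^{n\times n}$ has rank at most $\nu+k$, then $\|W^{1/2}(X-tI)\|^2\ge|t|^2\Sigma_k$. For $k=0$, there is $\alpha>0$, depending only on $W$, such that*

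$$
\|W^{1/2}(X-tI)\|^2\ge|t|^2\Sigma_0+\alpha\|X-t\Pi_0\|^2. \tag{22}
$$

*Proof.* Choose an orthogonal projection $\Pi$ of rank $\nu+k$ with $X=X\Pi$. Then

$$
\|W^{1/2}(X-tI)\|^2=\|W^{1/2}(X-t\Pi)\|^2+|t|^2\operatorname{Tr}(W(I-\Pi)).
$$

The trace is at least the sum $\Sigma_k$ of the $\nu-k$ smallest eigenvalues of $W$. For $k=0$, let $\bar\mu=\max_j\mu_j$. The inequality $W\preceq\bar\mu I+(1-\bar\mu)\Pi_0$ shows that the trace is at least $\Sigma_0+\frac12(1-\bar\mu)\|\Pi-\Pi_0\|^2$. The triangle inequality now gives (22). ∎

**Lemma 5.** *Fix $\ell$ and $k<\nu$. Let $\varepsilon\downarrow0$ along a sequence, with $\mu$ converging in $(0,1)^\nu$, and evaluate $E_k$ at the limit. Take any stabilizing controllers for (15), of arbitrary orders, with $k$ additional fields.*

*(a) Their costs satisfy $\liminf E\ge E_k$.*

*(b) If $k=0$, the orders equal $n$, and $\limsup E\le E_0$, then $c_1$ is eventually nonsingular and $u\to u_*$.*

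*Proof.* Replacing $W$ by its limit changes the costs by factors tending to one, so we take $W$ fixed. We may assume that the costs are bounded and pass freely to subsequences.

*Decomposition of the cost.* Let $x_0,y_0$ be the stationary solution and output of (15) with $\eta=0$, and put $g(s)=1/(s+\frac12)$. The filtering Riccati equation is $-p+1+\kappa^2-(p-1)^2=0$. The Kalman filter therefore has error covariance $(1+\ell)I$ and gain $\ell I$. Its estimate of $x_0$ and the derivative of $y_0$ are obtained from the white innovation by the filters $\ell g$ and $1+\ell g$, respectively.

Let

$$
K_1=I+c(sI-a)^{-1}b_1,\qquad K=c(sI-a)^{-1}[b_2\ b_3],\qquad G=\varepsilon c_1(sI-a)^{-1}b_2.
$$

The closed-loop transfer functions to $\eta$ from $\omega$ and from $(y_0,\tilde\omega)$ are $M=SK_1$ and $Y=SK$, where

$$
S=\big(I-g\,c(sI-a)^{-1}b_2B_2\big)^{-1}=\begin{bmatrix}I+gTJ_0&0\\ *&I\end{bmatrix},\qquad T=(I-gGJ_0)^{-1}G.
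$$

Write $M_{ij}$ for the $n\times n$ blocks of $M$, and $Y_1,Y_2$ for the block rows of $Y$. The first $n$ columns of $\varepsilon Y_1$ form $T$. In transfer function notation,

$$
e=x_0-(I-gJ_0)\varepsilon\dot\eta^1+\varepsilon\dot\omega^1,\qquad c_2\xi=\dot\eta^2-\dot\omega^2.
$$

The filtering error is orthogonal to the past of $y_0$. Hence the contribution of $w$ to the variance of $W^{1/2}e$ is

$$
(1+\ell)\operatorname{Tr}W+\|W^{1/2}(X-\ell gI)\|_2^2,\qquad X:=(1+\ell g)(I-gJ_0)T. \tag{23}
$$

Both $1+\ell g$ and $I-gJ_0$ have bounded inverses on the imaginary axis. Boundedness of the cost therefore gives, in $L^2$ on each finite frequency interval,

$$
\varepsilon M_{11},\ \varepsilon M_{12},\ \varepsilon Y_1=O(1),\qquad M_{21},\ M_{22}-I,\ Y_2=O(\varepsilon).
$$

*The rank restriction.* Put $\mathcal J=\operatorname{diag}(J_0,J_3)$. For imaginary $s$, (4) gives $bJb^T=(sI-a)\Theta+\Theta(sI-a)^*$ and $b_1J_2=-\Theta c^T$. It follows that $K_1J_2K_1^*+K\mathcal JK^*=J_2$ away from the poles. Multiply by $S$ on the left and $S^*$ on the right. The first block row is

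$$
\begin{aligned}
M_{11}M_{12}^*-M_{12}M_{11}^*+Y_1\mathcal JY_1^*&=0,\\
M_{11}M_{22}^*-M_{12}M_{21}^*+Y_1\mathcal JY_2^*&=I+gTJ_0.
\end{aligned}
$$

The second equation, multiplied by $\varepsilon$, shows that $\varepsilon M_{11}\to0$ locally in $L^1$. The first, multiplied by $\varepsilon^2$, then shows that $V\mathcal JV^*\to0$ locally in measure, where $V=\varepsilon Y_1$. Along a subsequence this holds almost everywhere.

Let $\varsigma$ be the $(\nu+k+1)$th largest singular value of $V$. The span of the first $\nu+k+1$ right singular vectors meets the eigenspace $\ker(i\mathcal J-I)$, which has dimension $\nu+k$ in $\mathbb C^{2(\nu+k)}$. If $\varsigma>0$, a unit vector in this intersection has the form $V^*z$ with $\|z\|\le1/\varsigma$, and $z^*Vi\mathcal JV^*z=1$. Thus $\varsigma^2\le\|V\mathcal JV^*\|$.

At almost every frequency, the distance from $X$ to the matrices of rank at most $\nu+k$ therefore tends to zero. Since $\|g\|_2=1$, part (a) follows from (23), Lemma 4 and Fatou's lemma.

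*Convergence of the controllers.* Under the hypotheses of (b), consider the functions of frequency

$$
f=\|W^{1/2}(X-\ell gI)\|^2,\qquad f_*=\ell^2|g|^2\Sigma_0.
$$

They satisfy $\liminf f\ge f_*$ almost everywhere and $\limsup\int f\le\int f_*$. Dominated convergence for $(f_*-f)^+$ gives $f\to f_*$ in $L^1$, and hence almost everywhere along a subsequence. By (22), $X\to\ell g\Pi_0$ almost everywhere.

For the observer (21), equation (19) gives $x_0-e=((s+\frac12)I+b_*)^{-1}b_*\dot y_0$, so its function $X$ is exactly $\ell g\Pi_0$. Since $G=(I+gTJ_0)^{-1}T$, we conclude that

$$
G\to G_*:=(sI-a_*)^{-1}b_*\quad\text{almost everywhere.}
$$

By controllability and strict properness, no nonzero constant row vector annihilates $\begin{bmatrix}G_*(s)\\I\end{bmatrix}$ for infinitely many $s$. We can thus choose finitely many points of convergence at which these matrices, placed side by side, have full row rank. It follows that $c_1$ is eventually nonsingular. In normalized coordinates, the linear equations $sG(s)=aG(s)+b_2$ at these points give $(a,b_2)\to(a_*,b_*)$.

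For $(a,b_2)$ near $(a_*,b_*)$ and all $\varepsilon\ge0$, there is a uniform $\alpha'>0$ such that

$$
E\ge(1+\ell)\operatorname{Tr}W+\|W^{1/2}(X-\ell gI)\|_2^2+\alpha'(\|N\|^2+\|\Xi\|^2). \tag{24}
$$

The last terms bound the contributions of $w$ to $N\xi$ and of $\omega^2$ to $W^{1/2}e$ in (18). They use $P_{22}\succ0$ and $Q_{22}\succ0$ at $u_*$. The former holds because, at $u_*$, the innovation drives $\xi$ through the controllable pair $(J_0-\frac12I,b_*)$.

The sum of the first two terms in (24) tends to $E_0$. Hence $N,\Xi\to0$. ∎

**Theorem 3.** *For every $\nu\ge1$ and $\rho>0$, there is a stable PR plant of order $n=2\nu$, with a cost, having the following property. Every stabilizing time-invariant controller (3), of any order and with fewer than $\nu$ additional fields, costs more than $\rho$ times as much as each of:*

*(a) a time-invariant controller of order $n$ with $\nu$ additional fields;*

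*(b) a periodic controller of order $n$ with no additional fields.*

*Proof.* Take (15), (16) with all $\mu_j=\frac12$. By Lemma 5(a), for small $\varepsilon$ all the competing controllers cost more than $\ell^2/2$. Now put

$$
b_2=\ell I,\qquad a=J_0-(\tfrac12+\ell)I,\qquad N=0,\qquad\Xi=\varepsilon J_0,
$$

$$
b_3=\sqrt{\ell^2-\varepsilon^2(1+2\ell)}\,(2\Pi_0-I).
$$

These matrices make (17) vanish. By (19), their cost tends to

$$
\frac{\kappa^2+(1+\ell)^2+\ell^2}{1+2\ell}\operatorname{Tr}W<3\nu(1+\ell).
$$

Choose $\ell$ with $\ell^2>6\nu\rho(1+\ell)$, and then choose $\varepsilon$ small. This proves (a), and Lemma 2(b) gives (b). ∎

## 8. The spectrum of $\Delta$ at the optimal controller

We return to the problem of [1], with order $n$ and $k=0$. Following [6], a minimum is *strong* if the kernel of the Hessian of $E$ in $(R,b)$ is exactly the tangent space $\mathcal T$ to its symplectic equivalence class.

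**Theorem 4.** *For any positive $\varphi_1,\dots,\varphi_\nu$, there are parameters in (15), (16), with $\varepsilon$ arbitrarily small, for which the following hold.*

*(a) The CQLQG problem has a global minimum, unique up to symplectic equivalence. This minimum is strong and has $P_{22}\succ0$, $Q_{22}\succ0$.*

*(b) At this minimum, the eigenvalues of $\Delta$ are $\pm i\varphi_1,\dots,\pm i\varphi_\nu$.*

*(c) At this minimum, $\mathfrak M_1\succ0$, while $\mathfrak M_2$ has exactly $n\cdot\#\{j:\varphi_j>1\}$ negative and $n\cdot\#\{j:\varphi_j=1\}$ zero eigenvalues.*

*Proof.* Choose $\ell$ so large that the equations

$$
\varphi_j=(1+\ell)\sqrt{(1+2\ell)\mu_j} \tag{25}
$$

have a solution $\mu^0\in(0,1)^\nu$.

*A regular relaxation.* In the normalized problem, discard the equations $\mathcal G_{ij}=0$ with both $i$ and $j$ even. At $\varepsilon=0$ and $u_*$, the variation of $\mathcal G$ is $F-F^T$, where $F=\ell\,\delta b_2J_0\Pi_0$ is an arbitrary matrix with zero even columns. The remaining constraints therefore have a surjective derivative.

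Let $u$ be near $u_*$ and satisfy these constraints at $\varepsilon=0$. The odd rows of $b_2$ are independent and pairwise $J_0$-orthogonal, so they span a Lagrangian subspace. The even rows are $J_0$-orthogonal to that subspace and hence belong to it. Thus $b_2$ and $X$ have rank at most $\nu$. From (22) and (24),

$$
E-E_0\ge\alpha\|X-\ell g\Pi_0\|_2^2+\alpha'(\|N\|^2+\|\Xi\|^2),
$$

and $E=E_0$ at $u_*$.

The differential of $(a,b_2)\mapsto X$ at $u_*$ is injective. Indeed, $\delta X=0$ implies

$$
\delta G=(sI-a_*)^{-1}(\delta a\,G_*+\delta b_2)=0,
$$

and controllability gives $\delta a=\delta b_2=0$. So $E$ has a positive definite Hessian on the relaxed constraint manifold at $u_*$.

Choose local coordinates on this manifold depending smoothly on $(\varepsilon,\mu)$, and apply the implicit function theorem. For $(\varepsilon,\mu)$ near $(0,\mu^0)$, the relaxed problem has a unique minimizer $u(\varepsilon,\mu)$ in a fixed neighbourhood of $u_*$. Its Hessian is positive definite. Both the minimizer and its unique multiplier $\Phi(\varepsilon,\mu)$, extended by zeros on the discarded entries, are smooth.

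*Feasibility.* Conjugating all components of $u$ by a matrix $\operatorname{diag}(\pm I_2,\dots,\pm I_2)$ preserves the relaxed problem and fixes $u_*$. By uniqueness, the components of $u(\varepsilon,\mu)$ and the multiplier are block diagonal. Then $\mathcal G$ is block diagonal and antisymmetric, so the discarded equations hold too.

*The spectrum.* At $\varepsilon=0$, the minimizer is $u_*$ for every $\mu$ near $\mu^0$. Equation (19) gives

$$
Q_{22}^{(j)}=\operatorname{diag}\Big(\frac1{1+2\ell},\ \mu_j\Big),\qquad P_e^{(j)}=\operatorname{diag}(1+\ell,\ 1+\kappa^2).
$$

Substitution in (20) yields $\Phi^{(j)}=-(1+\ell)\mu_j\mathbf J$. Therefore

$$
\det\Delta^{(j)}=(1+\ell)^2(1+2\ell)\mu_j\qquad\text{at }\varepsilon=0.
$$

By the implicit function theorem, there is $\mu(\varepsilon)\to\mu^0$ such that $\det\Delta^{(j)}=\varphi_j^2$ for all $j$ and all small $\varepsilon$. By Lemma 3, the point $u(\varepsilon,\mu(\varepsilon))$ represents a controller for small $\varepsilon>0$. By Lemma 1, its multiplier is the matrix $\Phi$ of Section 3. This controller has the spectrum required in (b).

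*Global optimality.* Suppose that, along a sequence $\varepsilon\downarrow0$, there were inequivalent controllers of no greater cost. Their costs would have upper limit at most $E_0$. By Lemma 5(b), their normalized parameters would converge to $u_*$. This contradicts local uniqueness.

The map $(R,b)\mapsto u$ is a submersion onto the manifold of normalized controllers, and its fibres are the symplectic equivalence classes. Positive definiteness of the Hessian in $u$ therefore makes the minimum strong. The inequalities $P_{22},Q_{22}\succ0$ follow by continuity from $u_*$. This proves (a).

*Inertia.* By (13), the quadratic form of $\mathfrak M_2$ is $\mathfrak q$ on $\mathbb R^{n\times n}$. Its relative eigenvalues are $1\pm\varphi_j$, each repeated $n$ times.

For $\mathfrak M_1$, write the block rows of $c_\beta$ in normalized coordinates as $\varepsilon^{-1}F_1$ and $\varepsilon F_2$. By (13), its quadratic form is

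$$
\|W^{1/2}F_1P_{22}^{1/2}\|^2+\|F_2P_{22}^{1/2}\|^2+\mathfrak q\big(\Xi[-\varepsilon^2F_2^T\ \ F_1^T]\big).
$$

Since $\Xi\to0$, this is positive definite for small $\varepsilon$. ∎

In particular, if some $\varphi_j=1$, then the quasi-separation equation for $b_2$ does not determine the optimal gain, even when the optimal Gramians are known.

## 9. Instability of the Newton-like scheme

Write $\theta=(R,b_1,b_2)$. The three assignments of [1, Section 11], with a step size $h>0$ inserted, are the components of

$$
\theta\mapsto\theta-h\,\mathfrak P^{-1}\nabla E,\qquad\mathfrak P=\partial_R^2E\oplus2\mathfrak M_1\oplus2\mathfrak M_2. \tag{26}
$$

The scheme of [1] has $h=1$. The components may be updated simultaneously, or in turn with the Gramians recomputed in between.

**Theorem 5.** *In Theorem 4, let some $\varphi_j$ exceed one, let none equal one, and let $\varepsilon$ be sufficiently small. Then (26) is well defined near the optimal controller. The Jacobian of a complete iteration at this fixed point has an eigenvalue of modulus greater than one:*

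*(a) for every $h>0$, if the updates are simultaneous;*

*(b) for all sufficiently small $h>0$, if they are made in any fixed order.*

*Proof.* An infinitesimal change of coordinates $\delta\xi=\chi\xi$ gives $\delta b=\chi b$ and $\delta c=-c\chi$. Evaluate (13) on $\delta b$ in normalized coordinates. As $\varepsilon\to0$, we have $b_1\to0$ and $b_2\to b_*$, where $b_*J_0b_*^T=0$. Hence

$$
\langle\delta b,\mathfrak M(\delta b)\rangle\to\|W^{1/2}\chi P_{22}^{1/2}\|^2+\langle\chi b_*,Q_{22}\chi b_*\rangle.
$$

The limit is positive definite in $\chi$. For small $\varepsilon$, every nonzero vector in $\mathcal T$ thus has $\langle\delta b,\mathfrak M(\delta b)\rangle>0$. In particular, no such vector has $\delta b=0$. Since the minimum is strong, $\partial_R^2E\succ0$. So $\mathfrak P$ is positive definite on $\mathcal T$. By Theorem 4(c), it is invertible and has a negative eigenvalue.

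There is therefore a vector $z$, which is $\mathfrak P$-orthogonal to $\mathcal T$, such that $\langle z,\mathfrak Pz\rangle<0$. Let $\mathfrak H\succeq0$ be the Hessian of $E$. Its range is $\mathcal T^\perp$, so $\mathfrak Pz=\mathfrak H^{1/2}z'$ for some $z'$. Then

$$
\langle z',\mathfrak H^{1/2}\mathfrak P^{-1}\mathfrak H^{1/2}z'\rangle=\langle z,\mathfrak Pz\rangle<0.
$$

Consequently $\mathfrak P^{-1}\mathfrak H$ has a negative eigenvalue $-\lambda$.

For simultaneous updates, the Jacobian $I-h\mathfrak P^{-1}\mathfrak H$ has the eigenvalue $1+h\lambda$. For sequential updates, it equals $I-h\mathfrak P^{-1}\mathfrak H+O(h^2)$ and has an eigenvalue $1+h\lambda+o(h)$. ∎

This instability can be removed by deleting the terms containing $\Phi$ from the operators $\mathfrak M_j$ in $\mathfrak P$, while leaving $\nabla E$ unchanged. For these plants $\mathfrak P$ then becomes positive definite, and all nonzero eigenvalues of $\mathfrak P^{-1}\mathfrak H$ are positive. The optimum itself remains improvable by Theorem 1(b) and Lemma 2(a).

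## 10. Conclusion

Global optimality in the full-order CQLQG problem does not bound $\mathbf r(\Delta)$, and it implies neither definiteness nor invertibility of the quasi-separation operator. The inequality $\mathbf r(\Delta)\le1$ tests whether the controller has enough vacuum inputs. Where $\Delta$ is defined, it holds at every local minimum once one additional field per mode is available, and one field fewer is insufficient. For suitable plants the shortage costs an arbitrarily large factor at every controller order, and periodic modulation avoids this loss.

The examples use strongly unequal weights on the two control quadratures, and we make no claim about how often $\mathbf r(\Delta)>1$ occurs. Theorem 5 does not cover sequential updates with large steps.

## Appendix. Sharpness of Theorem 2

Take (15), (16) with $k=\nu-1$, $\ell=1$ and $1>\mu_1>\dots>\mu_\nu>1/12$. All the numbers on the right of (25) then exceed one. We first find all minimizers of the normalized problem at $\varepsilon=0$.

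*Reduction to filtering.* At $\varepsilon=0$, the constraint says that the rows of $[b_2\ b_3]$ lie in a Lagrangian subspace for $\mathcal J=\operatorname{diag}(J_0,J_3)$. Let $\Pi$ be the orthogonal projection onto this subspace, and let $\Gamma$ be its upper left $n\times n$ block. We have $\Pi+\mathcal J\Pi\mathcal J^T=I$ and $\operatorname{rank}\Pi=n-1$. Hence $\Gamma+J_0\Gamma J_0^T=I$, and the eigenvalues of $\Gamma$ are $t_j,1-t_j$ with

$$
\tfrac12\ge t_1\ge\dots\ge t_\nu=0.
$$

The pair $(x-x_0,\xi)$ is driven only by the observations $\Pi(y_0,\tilde\omega)$ and the independent noise $\omega^2$. Thus $e=x_0-(\xi-x+x_0)$ is an estimation error for $x_0$. For these observations, the Kalman error covariance $I+F$ satisfies $F+F\Gamma F=\kappa^2I$. Its stabilizing solution is $F=m(\Gamma)$, where

$$
m(t)=\frac{2\kappa^2}{1+\sqrt{1+4\kappa^2t}}.
$$

The function $m$ is strictly decreasing and strictly convex, with $m'(0)=-\kappa^4$ and $m'(1)=-\ell^2/(1+2\ell)$.

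For symmetric matrices, the trace of the product is at least the sum of the products of oppositely ordered eigenvalues. Equality requires a common eigenbasis with that ordering [15]. Therefore

$$
E\ge\operatorname{Tr}W+\operatorname{Tr}(Wm(\Gamma))\ge\operatorname{Tr}W+\sum_{j=1}^\nu\big(m(1-t_j)+\mu_jm(t_j)\big). \tag{27}
$$

*The minimizers.* For $j<\nu$, the $j$th summand has a unique minimizer $t_j^*$ in $[0,\frac12]$. It is positive, because the derivative at zero is $\ell^2/(1+2\ell)-\mu_j\kappa^4<0$. Put $t_\nu^*=0$. The least value of the last expression in (27) can be attained by $E$ only if

$$
\Gamma=\operatorname{diag}(1-t_1^*,t_1^*,\dots,1-t_\nu^*,t_\nu^*).
$$

Indeed, the eigenvalues $\mu_j$ of $W$ are simple, which determines $\Gamma$ on the even coordinate vectors. The relation $\Gamma+J_0\Gamma J_0^T=I$ determines it on the odd ones.

This $\Gamma$ does occur. Let $q_j,p_j$ and $\tilde q_j,\tilde p_j$ be the coordinate vectors of the fields in $y$ and $\tilde\omega$. Take the Lagrangian subspace spanned by $q_\nu$ and

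$$
\sqrt{1-t_j^*}\,q_j+\sqrt{t_j^*}\,\tilde q_j,\qquad\sqrt{t_j^*}\,p_j-\sqrt{1-t_j^*}\,\tilde p_j,\qquad j<\nu.
$$

Equality in the first inequality of (27) means that $N\xi=0$ and that $\xi-x+x_0$ is the Kalman estimate. The latter gives

$$
d\xi=(J_0-\tfrac12I)\xi\,dt+m(\Gamma)[I\ \ 0]\,\Pi\begin{bmatrix}dy-\xi\,dt\\d\tilde\omega\end{bmatrix}.
$$

The covariance of $\xi$ is positive definite by controllability. Comparison with (18) shows that the minimizers are exactly the observers with

$$
[b_2\ b_3]=m(\Gamma)[I\ \ 0]\Pi,
$$

where $\Pi$ has the upper left block found above. They form a compact set $\mathcal S$ and share the diagonal matrices $b_2=m(\Gamma)\Gamma$, $P_e=I+m(\Gamma)$ and $Q_{22}$.

*The multiplier.* On $\mathcal S$, the matrix $[b_2\ b_3]$ has rank $n-1$. An antisymmetric matrix which annihilates it has rank at most one and so vanishes. Hence the constraint has a surjective derivative. Equation (20) becomes

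$$
\Phi b_2=-Q_{22}m(\Gamma)(I-\Gamma)J_0.
$$

Only the last diagonal entry of $b_2$ is zero. Together with antisymmetry, this equation determines $\Phi$ and shows that it is block diagonal with nonzero blocks. The last blocks of $\Phi$ and $Q_{22}$ are those computed in Theorem 4. Thus $\mathbf r(\Delta)\ge\sqrt{12\mu_\nu}>1$.

*Perturbation.* Choose a compact neighbourhood of $\mathcal S$ consisting of stabilizing points. By surjectivity of the constraint derivative, there are feasible points which approach $\mathcal S$ as $\varepsilon\downarrow0$. The minimizers over the feasible part of this neighbourhood therefore approach $\mathcal S$ too. For small $\varepsilon$ they are interior, and hence are local minima. Their multipliers converge to $\Phi$. By Lemma 3 they represent controllers, and by Lemma 1 and continuity these controllers have $Q_{22}\succ0$ and $\mathbf r(\Delta)>1$. ∎
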